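# The Worst-Case Gap Between the Cyclic and Non-Cyclic Output-to-Output Gains in the Absence of Unstable Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output-to-output gain, in the form computed by semidefinite programming, measures the damage an attacker can cause before an alarm is raised. Its cyclic version is cheap to compute, but is only a lower bound. We determine how large the ratio of the two gains can be for a stable linear system with $n$ states whose residual is left invertible and at relative distance at least $\kappa^{-1/2}$ from having an unstable zero. Over all numbers of inputs and outputs, the worst-case ratio is $\binom{n+\kappa-1}{n}$, up to a factor that is polynomial in $\kappa$ and independent of $n$. It has exact order $n^{\kappa-1}$ for fixed $\kappa$, and $\kappa^n$ for fixed $n$. For fixed $\kappa$, the worst-case error of Willems' right half-plane frequency condition also has order $n^{\kappa-1}$. The proof gives the sharp order of growth, in the McMillan degree, of the constant in the matrix corona theorem.

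## 1. Introduction

The output-to-output gain (OOG) compares the energy an attack produces in a performance output with the energy it produces in a detector's residual [1]. Its standard computation is a semidefinite program (SDP) with a sign constraint on the storage function. Dropping that constraint gives the *cyclic* OOG, which depends only on the frequency response. Arnström and Teixeira [2] showed that a regularized cyclic OOG can be computed for large systems with Hamiltonian matrices. However, the cyclic gain is a lower bound, and a security guarantee needs an upper bound. One would therefore like to know how much the cyclic gain can miss.

An unstable zero of the residual can make the OOG infinite while the cyclic gain stays finite [1, 3]. Such zeros are revealed by testing the frequency inequality in the whole right half-plane, as proposed by Willems [4]. Willems later showed that this test is not sufficient [5]. It is sufficient in special cases [6], and there is an exact test based on Pick matrices [7]. These results do not say how large the error can be when the system is far from having an unstable zero.

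The closest quantitative results concern the corona problem. Consider a stable transfer matrix with $m$ columns whose $m$ singular values lie in $[\delta,1]$ throughout the right half-plane. It has a left inverse in $H_\infty$ of norm at most

$$C\,\delta^{-m-1}\bigl(1+m\log(1/\delta)\bigr), \tag{1}$$

where $C$ is absolute [8, 9]. Treil [10] gave nearly matching lower bounds for small $\delta$, and Gamal' [11] gave infinite-dimensional examples with no left inverse for every $\delta<1$. In our setting, (1) is exponential in the number of attack channels. Treil and Wick [12] obtained a dimension-free bound in terms of a curvature potential. To our knowledge, the sharp dependence on the number of states has not been determined. The analogous question for transient growth is answered by the sharp Kreiss matrix theorem [13], where the dependence is linear.

We show that the dependence here is a power of $n$, with an exponent set by the distance to an unstable zero. For stable systems with a left invertible residual at relative distance at least $\kappa^{-1/2}$ from such a zero, we prove the following.

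1. The worst-case ratio of the OOG to the cyclic OOG is $\binom{n+\kappa-1}{n}$ within a factor $6000\kappa^5$ (Theorem 1).
2. For fixed $\kappa$, the exponent $\kappa-1$ can be approached with only $O(\log n)$ attack channels (Theorem 2).
3. In discrete time, the binomial bound holds for attacks of duration $T$ with $n$ replaced by $\min\{n,T\}$ (Theorem 3).
4. For fixed $\kappa$, the order $n^{\kappa-1}$ also governs the error in Willems' condition and the squared norm of stable left inverses (Corollaries 1 and 2).

Section 2 defines the gains and Section 3 states the results. Section 4 describes an extremal system, and Section 5 concludes. The main proofs are in the Appendix.

## 2. Output-to-output gains

### 2.1 Preliminaries

Consider a real system with $n$ states and an attack input $u$ with $m$ components:

$$\dot x=Ax+Bu,\qquad y_p=C_px+D_pu,\qquad y_r=C_rx+D_ru,\qquad x(0)=0 .$$

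Here $y_p$ is the performance output and $y_r$ is the residual. Their transfer functions are $G_p$ and $G_r$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|\cdot|_F$ for the Frobenius norm, $\underline\sigma$ for the least singular value, and $M^H$ for the conjugate transpose.

**Assumption 1.** The matrix $A$ is stable, and $G_r$ is left invertible as a rational matrix.

This assumption is in force throughout. The regularization of [2] appends $\sqrt\epsilon\,u$ to $y_r$, which makes $G_r$ left invertible. Our upper bounds therefore cover the regularized gains as well.

### 2.2 The output-to-output gain

**Definition 1 (OOG).** The gain $\gamma_o\in[0,\infty]$ is the infimum of all $\gamma\ge0$ such that

$$\int_0^T|y_p|^2dt\le\gamma\int_0^T|y_r|^2dt\qquad\text{for all }T>0\text{ and }u\in L_2[0,T].$$

Thus $\gamma_o$ is the supremum of the damage that can be done while the residual energy is at most one. For controllable $(A,B)$, it is the value of the SDP with $P\succeq0$ that is used for the OOG in [2, 3]; see [4].

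**Remark 1.** In [2, 3] the OOG is introduced with energies over $[0,\infty)$ and then identified with this SDP. The two quantities can differ, as Section 4 shows. All our statements concern Definition 1, in which an alarm after time $T$ does not undo the damage.

### 2.3 Two frequency-domain bounds

Both bounds use the inequality

$$G_p(s)^HG_p(s)\preceq\gamma\,G_r(s)^HG_r(s). \tag{2}$$

**Definition 2 (Cyclic OOG and Willems' bound).** The cyclic OOG $\gamma_c$ is the infimum of all $\gamma\ge0$ for which (2) holds on the imaginary axis. Willems' bound $\gamma_w$ is the infimum of all $\gamma\ge0$ for which (2) holds whenever $\operatorname{Re}s\ge0$.

These are suprema of squared generalized singular values of $(G_p(s),G_r(s))$. Testing with exponential inputs gives $\gamma_c\le\gamma_w\le\gamma_o$ [4].

### 2.4 The distance to an unstable zero

The residual has an inner–outer factorization $G_r=G_{\rm in}G_{\rm out}$ [14]. Both factors are stable, proper and rational. The factor $G_{\rm in}$ is an isometry on the imaginary axis. The factor $G_{\rm out}$ is square and is invertible for $\operatorname{Re}s>0$. The factorization is unique up to a constant unitary matrix.

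**Definition 3 (Condition number of the residual).** We set

$$\kappa_r\triangleq\sup_{\operatorname{Re}s>0}\underline\sigma\bigl(G_{\rm in}(s)\bigr)^{-2}\in[1,\infty].$$

This number is finite exactly when $G_r$ has no zero in the open right half-plane. The next lemma shows that $\kappa_r^{-1/2}$ is the relative distance to such a zero.

**Lemma 1.** *Suppose that $\kappa_r<\infty$.*

*(i) The number $\kappa_r^{-1/2}$ is the infimum of $\|E\|_\infty$ over stable, possibly complex, $E$ for which $G_r+EG_{\rm out}$ loses column rank somewhere in $\operatorname{Re}s>0$.*

*(ii) We have $\kappa_r\le\|G_r\|_\infty^2\big/\inf_{\operatorname{Re}s>0}\underline\sigma(G_r(s))^2$.*

*(iii) If $\gamma_c<\infty$, then $G_p=EG_{\rm out}$ for a stable $E$ with $\|E\|_\infty^2=\gamma_c$. Hence $\gamma_w\le\kappa_r\gamma_c$, with equality when $G_p=G_{\rm out}$.*

*Proof.* For (i), rank is lost at $s$ exactly when $G_{\rm in}(s)+E(s)$ loses rank. This requires $|E(s)|\ge\underline\sigma(G_{\rm in}(s))$, and a constant $E$ attains equality. Claim (ii) follows from $|G_{\rm out}(s)|\le\|G_{\rm out}\|_\infty=\|G_r\|_\infty$.

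For (iii), the rational matrix $E=G_pG_{\rm out}^{-1}$ has no pole in $\operatorname{Re}s>0$. By (2), the essential supremum of $|E|^2$ on the imaginary axis is $\gamma_c$. So $E$ has no pole on the axis or at infinity. The maximum principle gives $|G_pv|^2\le\gamma_c|G_{\rm out}v|^2\le\gamma_c\kappa_r|G_rv|^2$ in the right half-plane. The equality case is Definition 3. ∎

## 3. The gap between the gains

### 3.1 The worst-case ratio

For $n\ge1$ and $\kappa>1$, let $\mathcal S(n,\kappa)$ be the class of systems with at most $n$ states that satisfy Assumption 1, $\kappa_r\le\kappa$ and $0<\gamma_c<\infty$. The numbers of inputs and outputs are arbitrary. Define

$$W(n,\kappa)\triangleq\sup_{\mathcal S(n,\kappa)}\frac{\gamma_o}{\gamma_c},\qquad b_n(\kappa)\triangleq\binom{n+\kappa-1}{n}=\prod_{k=1}^n\Bigl(1+\frac{\kappa-1}{k}\Bigr).$$

**Theorem 1.** *For every $n\ge1$ and $\kappa>1$,*

$$b_n(\kappa)\le W(n,\kappa)\le\min\bigl\{6000\,\kappa^5\,b_n(\kappa),\ \kappa^n\bigr\}.$$

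*In particular, $W(n,\kappa)\asymp n^{\kappa-1}$ for fixed $\kappa$, and $W(n,\kappa)\asymp\kappa^n$ for fixed $n$.*

*Proof.* See the Appendix. ∎

**Remark 2.** The binomial coefficient arises from two constraints on the curvature of the family of subspaces $\operatorname{ran}G_r(s)$. Its density with respect to hyperbolic area is at most $\kappa-1$, and its total mass is at most $n$. Together these bound its potential by roughly $\log b_n(\kappa)$. For fixed $\kappa$, inserting this bound in [12, Theorem 0.6] gives $O(n^{2(\kappa-1)}\log^2n)$. Lemmas 5 and 6 introduce a weight adapted to the level sets of the potential. This gives the correct exponent with no logarithm.

### 3.2 Few attack channels and short attacks

The lower bound in Theorem 1 is the case $\kappa_0=\kappa$ of the next result.

**Theorem 2.** *Let $n\ge1$ and $1<\kappa_0\le\kappa$. There is a system in $\mathcal S(n,\kappa)$ with $m\le n$ inputs and $m+1$ residual signals such that*

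$$\gamma_c=1,\qquad\gamma_w=\kappa_r\le\kappa,\qquad\gamma_o\ge b_n(\kappa_0).$$

*If $\kappa_0<\kappa$, it can be chosen with $m\le1+\log b_n(\kappa_0)/\log(\kappa/\kappa_0)$.*

*Proof.* See the Appendix. ∎

For fixed $\kappa_0<\kappa$, a gap of order $n^{\kappa_0-1}$ therefore needs only $O(\log n)$ attack channels. By (1), applied to $G_{\rm in}$, order $\log n$ channels are also necessary.

For discrete-time systems, define $\gamma_c$ and $\kappa_r$ with the unit circle and its exterior in place of the imaginary axis and the right half-plane. The exterior includes infinity, so $\kappa_r<\infty$ requires $D_r$ to have full column rank.

**Theorem 3.** *Let $n,T\ge1$, $\kappa>1$ and $N=\min\{n,T\}$. Consider a discrete-time system with at most $n$ states that satisfies Assumption 1, $\kappa_r\le\kappa$ and $\gamma_c<\infty$. Every attack from the zero state satisfies*

$$\sum_{t=0}^{T-1}|y_p(t)|^2\le6000\,\kappa^5\,b_N(\kappa)\,\gamma_c\sum_{t=0}^{T-1}|y_r(t)|^2 .$$

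*For some such system with $\gamma_c=1$ and some attack, the ratio of the two sums is $b_N(\kappa)$.*

*Proof.* See the Appendix. ∎

An unstable zero can make the damage grow exponentially with the duration of the attack. At a fixed distance from such zeros, the worst-case damage grows like $T^{\kappa-1}$ until $T$ reaches the order of the system.

### 3.3 Willems' condition and stable left inverses

**Corollary 1.** *The supremum of $\gamma_o/\gamma_w$ over $\mathcal S(n,\kappa)$ lies between $b_n(\kappa)/\kappa$ and $6000\kappa^5b_n(\kappa)$.*

*Proof.* Use Theorem 2 with $\kappa_0=\kappa$, and Theorem 1 with $\gamma_c\le\gamma_w$. ∎

For $n=2$ the lower bound is $(\kappa+1)/2$. Hence the error in Willems' condition cannot be bounded in terms of $n$ alone, or of $\kappa$ alone.

**Corollary 2.** *Let $n\ge1$, $0<\delta<1$ and $\kappa=\delta^{-2}$. Let $G$ be a stable proper rational matrix of any size, with McMillan degree at most $n$, such that $\delta^2I\preceq G(s)^HG(s)\preceq I$ for $\operatorname{Re}s>0$. Then $G$ has a left inverse in $H_\infty$ with squared norm at most $6000\kappa^5b_n(\kappa)$. For some such $G$, every left inverse in $H_\infty$ has squared norm at least $b_n(\kappa)$.*

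*Proof.* See the Appendix. ∎

For fixed $\delta$, the best corona constant for data of degree $n$ thus has exact order $n^{(\delta^{-2}-1)/2}$.

## 4. An extremal chain

For $\kappa_0=\kappa$, the system of Theorem 2 is, after a scaling of its inputs, a chain with nearest-neighbor outputs. Put $a=\kappa-1$ and $b_k=b_k(\kappa)$. For $k=1,\dots,n$, let

$$\dot x_k=-x_k+u_k,\qquad q_k=2x_k-u_k .$$

With $u_0=u_{n+1}=q_{n+1}=0$, the outputs are

$$
\begin{aligned}
y_{r,k}&=\sqrt k\,u_k-\sqrt{k+a}\,q_{k+1}, && k=0,\dots,n,\\
y_{p,k}&=\sqrt{k+a}\,u_k-\sqrt k\,q_{k+1}, && k=1,\dots,n.
\end{aligned}
$$

### 4.1 The frequency tests

At a complex frequency $s$ we have $q_k=zu_k$, where $z=(1-s)/(1+s)$. Expanding the squares gives

$$
\begin{aligned}
|y_p|^2-|y_r|^2&=a(1-|z|^2)|u|^2,\\
|y_r|^2&=(1-|z|^2)|u|^2+\sum_{k=1}^n\bigl|\sqrt k\,u_{k+1}-\bar z\sqrt{k+a}\,u_k\bigr|^2 .
\end{aligned}
$$

Hence $\gamma_c=1$ and $\gamma_w\le\kappa$. The value $\kappa$ is attained at $z=0$ by the first unit vector. Neither test depends on the length of the chain.

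### 4.2 The attack

The proof of Theorem 2 uses the input

$$u_k=\frac{b_n-b_{k-1}}{\sqrt{a\,b_{k-1}}}\;z^{-k}.$$

In continuous time, $z^{-k}$ represents a time-reversed Laguerre function that ends at time zero. In discrete time it represents a pulse at time $-k$, so the attack travels from node $n$ to node $1$. Before time zero, the residual energy is $b_n-1$ and the damage is $b_n(b_n-1)$. This gives the following lower bounds on $\gamma_o$.

| | $n=10$ | $n=100$ | $n=1000$ |
|---|---|---|---|
| $\gamma_c=1,\ \gamma_w=2$ | 11 | 101 | 1,001 |
| $\gamma_c=1,\ \gamma_w=3$ | 66 | 5,151 | 501,501 |
| $\gamma_c=1,\ \gamma_w=4$ | 286 | 176,851 | 167,668,501 |

A small regularization does not remove the gap. For $\kappa\ge3$ we have $\sum_{k\ge0}1/b_k\le2\le a$, so the attack energy is at most $(b_n-1)^2$. The regularized OOG is then at least $b_n/(1+\epsilon b_n)$, while the regularized cyclic OOG is at most one. For $n=1000$, $\kappa=4$ and the value $\epsilon=10^{-8}$ used in [2], the ratio exceeds $6\cdot10^7$.

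The case $n=1$ justifies Remark 1. There $y_r\in L_2[0,\infty)$ forces $u\in L_2[0,\infty)$, and the two outputs have the same energy over $[0,\infty)$. Nevertheless $\gamma_o\ge\gamma_w=\kappa>1$.

## 5. Conclusion

For stable systems with a left invertible residual and $\kappa_r\le\kappa$, where $\kappa$ is fixed, the cyclic OOG can underestimate the damage before an alarm by a factor of order $n^{\kappa-1}$, and by no more. Testing the whole right half-plane does not improve this order. These are worst-case statements, and a particular system may have a much smaller gap. The factor $6000\kappa^5$ has not been optimized, and the exact value of $W(n,\kappa)$ for $n\ge2$ remains open.

## Appendix

We first reduce the problem to an inequality on the unit disc. We then bound a curvature potential and turn that bound into a gain estimate. The duality argument in Lemma 6 follows Wolff and Uchiyama (see [15, Appendix 3]) in the geometric form of Treil and Wick [9, 12]. The level-set argument in Lemma 5 follows Talenti [16]. The extremal systems are built from weighted Bergman shifts, whose Möbius invariance is classical [17]; compare also [11].

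Throughout, $a=\kappa-1>0$.

### Passing to the unit disc

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle with normalized arc length. Write $\|\cdot\|$ for the norm of vector-valued $L^2(\mathbb T)$. Let $H^2$ and $H^2_-$ be the subspaces spanned by the powers $z^k$ with $k\ge0$ and $k<0$, and let $P_+$ and $P_-$ be their orthogonal projections. For $\lambda\in\mathbb D$, put $\varphi_\lambda(z)=(z-\lambda)/(1-\bar\lambda z)$.

The substitution $s=(1-z)/(1+z)$ turns $G_p,G_r,G_{\rm in},G_{\rm out}$ into functions $F_p,F_r,\Theta,F_o$ that are analytic near $\overline{\mathbb D}$. The Laplace transform, followed by this substitution and multiplication by $\sqrt2/(1+z)$, maps $L_2(\mathbb R)$ unitarily onto $L^2(\mathbb T)$. It maps signals supported in $t<0$ onto $H^2_-$.

Shift the interval in Definition 1 to $[-T,0]$. Complex inputs do not change the gain, because the system is real. By stability and density, $\gamma_o$ is the infimum of all $\gamma\ge0$ such that

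$$\|P_-F_pf_0\|^2\le\gamma\|P_-F_rf_0\|^2\qquad\text{for all }f_0\in H^2_- . \tag{3}$$

In discrete time we use $F(z)=G(1/z)$ instead. An attack of duration $T$ is then a combination of $z^{-1},\dots,z^{-T}$.

We use two facts about a rational matrix $F$ of McMillan degree at most $n$ with no pole in $\overline{\mathbb D}$. First, its degree is the rank of the Hankel operator $f\mapsto P_+Ff$ on $H^2_-$ (Kronecker's theorem). Second, take a minimal realization $F=\hat D+z\hat C(I-z\hat A)^{-1}\hat B$ and put $\chi=\det(I-z\hat A)$. Then $\chi$ has no zero in $\overline{\mathbb D}$, and

$$\chi\text{ times any minor of }F\text{ is a polynomial of degree at most }n. \tag{4}$$

Indeed, this product is the determinant of $\left[\begin{smallmatrix}I-z\hat A&-z\hat B\\ \hat C&\hat D\end{smallmatrix}\right]$, restricted to the chosen inputs and outputs.

**Lemma 2.** *The degree of $\Theta$ is at most $n$. If $\gamma_c,\kappa_r<\infty$, $f_0\in H^2_-$ and $f=P_-F_of_0$, then*

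$$\|P_-F_pf_0\|^2\le\gamma_c\|f\|^2,\qquad P_-F_rf_0=P_-\Theta f .$$

*Proof.* A bounded analytic $E$ maps $H^2$ into $H^2$, so $P_-EF_of_0=P_-Ef$. Taking $E=\Theta$, and then $E$ from Lemma 1(iii), gives the displayed relations.

Since $\Theta$ is isometric on $\mathbb T$,

$$\|P_+\Theta f\|^2=\|P_-F_of_0\|^2-\|P_-F_rf_0\|^2\le\|F_rf_0\|^2-\|P_-F_rf_0\|^2=\|P_+F_rf_0\|^2 .$$

So $f_0\mapsto P_+\Theta f$ has rank at most $n$. For $f_0=v/(z-\lambda)$ with $\lambda\in\mathbb D$, we get $f=F_o(\lambda)v/(z-\lambda)$. These functions span a dense subspace of $H^2_-$, because $F_o(\lambda)$ is invertible. Hence the Hankel operator of $\Theta$ has rank at most $n$. ∎

It therefore suffices to bound $\|f\|$ by $\|P_-\Theta f\|$.

### Curvature and its potential

Let $\partial,\bar\partial$ be the Wirtinger derivatives and $\Delta=\partial\bar\partial$. Let $dA$ be area measure divided by $\pi$, and put

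$$d\nu=(1-|z|^2)^{-2}dA,\qquad d\mu=\log|z|^{-2}\,dA .$$

Integrals without a stated domain are over $\mathbb D$. Green's formula reads

$$\int_{\mathbb T}\psi-\psi(0)=\int\Delta\psi\,d\mu,\qquad\psi\in C^2(\overline{\mathbb D}). \tag{5}$$

The Green potential of $h\ge0$ is $\mathcal Gh(\lambda)=\int\log|\varphi_\lambda|^{-2}\,h\,dA$. If $h$ is Lipschitz on $\overline{\mathbb D}$, then $\mathcal Gh$ belongs to $C^2(\overline{\mathbb D})$, vanishes on $\mathbb T$, and satisfies $\Delta\mathcal Gh=-h$ [18, Chapter 4].

Call a matrix function $F$ *admissible* if it is analytic near $\overline{\mathbb D}$ and $\kappa^{-1}I\preceq F^HF\preceq I$ on $\overline{\mathbb D}$. The inner factor $\Theta$ is admissible when $\kappa_r\le\kappa$. For admissible $F$, define

$$M=(F^HF)^{-1},\qquad L=MF^H,\qquad\Pi=I-FL,\qquad\beta=\Pi F'L,$$

$$\rho=|\beta|^2,\qquad g=\kappa|F'|^2 .$$

Here $\Pi$ is the orthogonal projection onto $(\operatorname{ran}F)^\perp$, and $\rho$ is the curvature density of Remark 2. We have $M=LL^H$, $|L|^2\le\kappa$ and $L\Pi=0$. The functions $\rho$ and $g$ are Lipschitz. Differentiation gives

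$$\partial M=-LF'M,\qquad\bar\partial L=MF'^H\Pi=L\beta^H,\qquad\partial\Pi=-\beta,\qquad\bar\partial\Pi=-\beta^H. \tag{6}$$

**Lemma 3.** *If $F$ is admissible, then $\rho\le g\le a(1-|z|^2)^{-2}$. If $F$ also has degree at most $n$, then $\int\rho\,dA\le n$ and $\int g\,dA\le\kappa n$.*

*Proof.* The bound $\rho\le g$ follows from $|L|^2\le\kappa$. Parseval's identity for $(F\circ\varphi_{-z})v$ gives

$$|F(z)v|^2+(1-|z|^2)^2|F'(z)v|^2\le|v|^2 .$$

The first term is at least $|v|^2/\kappa$, which proves the pointwise bound on $g$.

By (6),

$$\Delta\log\det F^HF=\bar\partial\operatorname{tr}(LF')=|\beta|_F^2\ge\rho .$$

By the Cauchy–Binet formula and (4), $\det F^HF=|\chi|^{-2}\sum_J|p_J|^2$ for polynomials $p_J$ of degree at most $n$. The function $\log|\chi|^2$ is harmonic in $\mathbb D$. The function $\log\sum_J|p_J|^2$ is subharmonic in $\mathbb C$ and is at most $n\log|z|^2+O(1)$ at infinity. By Jensen's formula, its Laplacian has total mass at most $n$ with respect to $dA$. Hence $\int\rho\,dA\le n$.

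Finally, if $F=\sum_kF_kz^k$, then $\int|F'|_F^2\,dA=\sum_kk|F_k|_F^2$. This is the squared Hilbert–Schmidt norm of the Hankel operator of $F$. That operator has norm at most one and rank at most $n$, so $\int g\,dA\le\kappa n$. ∎

For $N>0$, define

$$\Lambda(N)=\int_0^N\log\Bigl(1+\frac ax\Bigr)dx=a\log\Bigl(1+\frac Na\Bigr)+N\log\Bigl(1+\frac aN\Bigr). \tag{7}$$

The last term is at most $a$. The integrand is decreasing, and $\Lambda(1)\le1+\log\kappa$. Bounding the integral over $[k,k+1]$ by $\log(1+a/k)$ therefore gives

$$e^{\Lambda(n)}\le e\,\kappa\,b_n(\kappa)\qquad\text{for integers }n\ge1. \tag{8}$$

**Lemma 4.** *If $h$ is measurable, $0\le h\le a(1-|z|^2)^{-2}$ and $\int h\,dA\le N$, then $\mathcal Gh\le\Lambda(N)$.*

*Proof.* The measure $\nu$ is invariant under automorphisms of $\mathbb D$, so it suffices to bound $\mathcal Gh(0)$. The map $x=a|z|^2/(1-|z|^2)$ carries $a\nu$ to Lebesgue measure on $(0,\infty)$. It carries $h\,dA$ to a measure with density at most one and mass at most $N$. The kernel $\log|z|^{-2}=\log(1+a/x)$ decreases in $x$. Its integral is therefore largest when the density is the indicator of $(0,N)$. ∎

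The potential of $\rho$ can be large. The next lemma shows that it is close to its largest allowed value only on a small set.

**Lemma 5.** *Let $F$ be admissible. Suppose that $N>0$ and $K$ satisfy*

$$\int\rho\,dA\le N,\qquad\int g\,dA\le\kappa N,\qquad\mathcal G\rho\le K,\qquad a\log(1+N/a)\le K. \tag{9}$$

*Put $U=\mathcal G\rho$ and $w=e^{(U-K)/2}$. Then $\mathcal G(wg)\le3\kappa^{3/2}$.*

*Proof.* Let $\alpha(s)=\nu\{U>s\}$, which is finite for $s>0$. For $0<s<s'$, put $\psi=\min\{(U-s)_+,\,s'-s\}$. This function is Lipschitz and has compact support in $\mathbb D$.

We have $\partial\bigl(z/(1-|z|^2)\bigr)=(1-|z|^2)^{-2}$. Integration by parts and the Cauchy–Schwarz inequality give

$$(s'-s)\alpha(s')\le\int\psi\,d\nu\le\int\frac{|\partial\psi|}{1-|z|^2}\,dA\le\Bigl(\int|\partial\psi|^2dA\Bigr)^{1/2}\bigl(\alpha(s)-\alpha(s')\bigr)^{1/2}.$$

By Lemma 3 and (9),

$$\int|\partial\psi|^2dA=\int\bar\partial\psi\,\partial U\,dA=\int\psi\rho\,dA\le(s'-s)\min\{a\alpha(s),N\}.$$

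Letting $s'\downarrow s$ yields $\alpha^2\le-\alpha'\min\{a\alpha,N\}$ almost everywhere. Where $\alpha>0$, it follows that $(1/\alpha)'\ge1/N$ and $(-\log\alpha)'\ge1/a$. A nondecreasing function increases by at least the integral of its derivative. The first inequality thus gives $\alpha(a)\le N/a$, and the second gives

$$a\,\alpha(s)\le Ne^{1-s/a}\qquad\text{for }s\ge a. \tag{10}$$

For $t>0$, let $E_t=\{U>K-t\}$. If $K-t\ge a$, we bound the mass of $g$ on $E_t$ by (10). Otherwise we bound it by $\kappa N$. In both cases,

$$\int_{E_t}g\,dA\le\kappa Ne^{1+(t-K)/a}\le a\kappa\,e^{1+t/a},$$

where the last step uses the last inequality in (9). Lemma 4 and (7) now give

$$\mathcal G(g1_{E_t})\le a\log\bigl(1+\kappa e^{1+t/a}\bigr)+a\le t+a\bigl(2+\log(2\kappa)\bigr).$$

Since $w=\frac12\int_0^\infty e^{-t/2}1_{E_t}\,dt$, we conclude that

$$\mathcal G(wg)\le2+a\bigl(2+\log(2\kappa)\bigr)\le\kappa(3+\log\kappa)\le3\kappa^{3/2}.\qquad∎$$

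### From the potential to the gain

**Lemma 6.** *Let $F$ be admissible and let (9) hold. Then*

$$\|f\|^2\le2000\,\kappa^4e^K\,\|P_-Ff\|^2\qquad\text{for all }f\in H^2_- .$$

*Proof.* By density, assume that $f$ is a finite combination of negative powers of $z$. On $\mathbb T$, the row $f^H$ agrees with an analytic polynomial $h$ with $h(0)=0$. Put

$$y=P_-Ff,\qquad\xi=P_+Ff,\qquad\eta=\Pi\xi .$$

The function $\xi$ is analytic near $\overline{\mathbb D}$. Since $\Pi F=0$, we have $\eta=-\Pi y$ on $\mathbb T$. Since $LF=I$, formula (5) gives

$$\|f\|^2=\int_{\mathbb T}hL(y+\xi)\le\sqrt\kappa\,\|f\|\|y\|+\int|\Delta(hL\xi)|\,d\mu. \tag{11}$$

*Step 1: pointwise identities.* By (6), the vector $\partial\eta=\Pi\xi'-\beta\xi$ lies in $\operatorname{ran}\Pi$. The vector $\bar\partial\eta=-\beta^H\eta$ is orthogonal to $\operatorname{ran}\Pi$. Also $\bar\partial(hL\xi)=hMF'^H\eta$. Applying $\partial$ and using (6) again gives

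$$\Delta(hL\xi)=(h'-hLF')L\beta^H\eta+hL\beta^H\partial\eta .$$

Both $|\beta|^2$ and $|LF'|^2$ are at most $g$, so

$$|\Delta(hL\xi)|\le\sqrt\kappa\,\Bigl[\bigl(|h'|+\sqrt g\,|h|\bigr)\sqrt g\,|\eta|+\sqrt g\,|h|\,|\partial\eta|\Bigr]. \tag{12}$$

From $\eta^H\bar\partial\eta=0$ we obtain $\partial|\eta|^2=\eta^H\partial\eta$ and $\eta^H\Delta\eta=-|\bar\partial\eta|^2$. Hence $\Delta|\eta|^2=|\partial\eta|^2-|\beta^H\eta|^2$. For real $\phi\in C^2(\overline{\mathbb D})$, the product rule then gives

$$\Delta\bigl(e^\phi|\eta|^2\bigr)=e^\phi\Bigl[(\Delta\phi)|\eta|^2-|\beta^H\eta|^2+|\partial\eta+\eta\,\partial\phi|^2\Bigr].$$

If $\phi=0$ on $\mathbb T$, formula (5) yields

$$\int e^\phi\Bigl[(\Delta\phi-\rho)|\eta|^2+|\partial\eta+\eta\,\partial\phi|^2\Bigr]d\mu\le\|y\|^2. \tag{13}$$

The same computation for the analytic function $h$ has no curvature term:

$$\int e^\phi\Bigl[(\Delta\phi)|h|^2+|h'+h\,\partial\phi|^2\Bigr]d\mu\le\|f\|^2. \tag{14}$$

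*Step 2: weighted estimates.* Take $U$ and $w$ from Lemma 5. Put $V=\mathcal G(wg)$ and $\tau=3\kappa^{3/2}$, so that $0\le V\le\tau$. Note that $0<w\le1$ and $w^{-2}=e^{K-U}$. Set

$$X=(e\tau)^{1/2}\|f\|,\qquad Y=(e\tau e^K)^{1/2}\|y\| .$$

Using (14) with $\phi=0$, and then with $\phi=-V/\tau$, gives

$$\int w|h'|^2d\mu\le X^2,\qquad\int wg|h|^2d\mu\le X^2. \tag{15}$$

Next use (13) with $\phi=-U-V/\tau$. Here $\Delta\phi-\rho=wg/\tau$ and $e^\phi\ge e^{-1-K}w^{-2}$, so

$$\int\frac gw\,|\eta|^2d\mu\le Y^2. \tag{16}$$

The choice $\phi=-U$ in (13), together with $w^{-1}\le w^{-2}$, gives

$$\int\frac1w\,|\partial\eta-\eta\,\partial U|^2d\mu\le e^K\|y\|^2\le Y^2 .$$

For $\phi=-U/2$ we have $e^\phi=e^{-K/2}/w$ and $\Delta\phi-\rho=-\rho/2$. Hence (13) and (16) give

$$\int\frac1w\,\bigl|\partial\eta-\tfrac12\eta\,\partial U\bigr|^2d\mu\le e^{K/2}\|y\|^2+\tfrac12Y^2\le Y^2 .$$

Now $\partial\eta=2(\partial\eta-\frac12\eta\,\partial U)-(\partial\eta-\eta\,\partial U)$. The triangle inequality therefore yields

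$$\int\frac1w\,|\partial\eta|^2d\mu\le9Y^2. \tag{17}$$

*Step 3: conclusion.* Apply the Cauchy–Schwarz inequality to each term of (12), with weights $w$ and $1/w$. By (15)–(17), the last integral in (11) is at most $5\sqrt\kappa\,XY$. Thus

$$\|f\|\le\sqrt\kappa\,\bigl(1+5e\tau e^{K/2}\bigr)\|y\|\le3(1+5e)\,\kappa^2e^{K/2}\|y\| .$$

Finally, $9(1+5e)^2<2000$. ∎

A separate argument gives the correct order when $n$ is fixed.

**Lemma 7.** *Let $\Theta$ be admissible, isometric on $\mathbb T$, and of degree at most $n$. Then $\|f\|^2\le\kappa^n\|P_-\Theta f\|^2$ for all $f\in H^2_-$.*

*Proof.* For $h\in H^2$, let $d(h)=\operatorname{dist}(h,\Theta H^2)$. We first show that

$$d(h)^2\le\kappa\,d(\varphi_\lambda h)^2\qquad\text{for all }\lambda\in\mathbb D. \tag{18}$$

Let $k_\lambda=(1-|\lambda|^2)^{1/2}/(1-\bar\lambda z)$. The orthogonal complement of $\varphi_\lambda H^2$ in $H^2$ consists of the functions $k_\lambda v$ with $v$ constant. We can therefore write

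$$\varphi_\lambda h=\Theta(k_\lambda v+\varphi_\lambda h_1)+p,$$

where $h_1\in H^2$, $p\perp\Theta H^2$ and $\|p\|=d(\varphi_\lambda h)$. Then $\Theta k_\lambda v+p=\varphi_\lambda(h-\Theta h_1)$, so $d(h)^2\le|v|^2+\|p\|^2$.

Choose $v_1$ with $\Theta(\lambda)^Hv_1=v$ and $|v_1|^2\le\kappa|v|^2$. The projection of $k_\lambda v_1$ onto $\Theta H^2$ is $\Theta k_\lambda v$. Hence $k_\lambda v_1=\Theta k_\lambda v+p_1$, where $p_1\perp\Theta H^2$ and $\|p_1\|^2\le a|v|^2$. Since $k_\lambda v_1\perp\varphi_\lambda H^2$, we have $|v|^2+\langle p,p_1\rangle=0$. It follows that $|v|^2\le a\|p\|^2$, which proves (18).

Take $\chi$ from (4), and let $\varphi=z^n\,\overline{\chi(1/\bar z)}/\chi(z)$. This is a Blaschke product with $n$ factors. On $\mathbb T$ we have $\varphi\Theta^H=z^n(\chi\Theta)^H/\chi$, which extends analytically to $\mathbb D$. The projection $\Theta\Theta^H\varphi h$ of $\varphi h$ onto $\Theta L^2$ therefore lies in $\Theta H^2$. Applying (18) $n$ times gives

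$$d(h)^2\le\kappa^nd(\varphi h)^2=\kappa^n\operatorname{dist}(h,\Theta L^2)^2 .$$

Now let $f\ne0$, $h=P_+\Theta f$ and $y=P_-\Theta f$. Then $h\perp\Theta H^2$ and $\|f\|^2=\|h\|^2+\|y\|^2$. Hence

$$\|h\|^2=d(h)^2\le\kappa^n\operatorname{dist}(h,\mathbb C\,\Theta f)^2=\kappa^n\,\frac{\|h\|^2\|y\|^2}{\|f\|^2}.$$

This proves the claim if $h\ne0$. If $h=0$, then $\|f\|=\|y\|$. ∎

### Proof of Theorem 2

In this proof, $b_k=b_k(\kappa_0)$, with $b_0=1$, and $\theta=\kappa/\kappa_0$.

*Step 1: construction.* Put $k_0=0$. While $k_j<n$, let $k_{j+1}$ be the first $k>k_j$ such that $b_k>\theta b_{k_j}$ or $k=n$. The process ends with $k_m=n$. We have $m\le n$ and $\theta^{m-1}\le b_n$, which are the stated bounds on $m$.

Define $\ell_k=b_{k_j}$ for $k_j\le k<k_{j+1}$, and $\ell_k=b_k$ for $k\ge n$. Then $\ell_k\le b_k\le\theta\ell_k$. Put $\ell_{-1}=0$ and $c_k=\ell_k-\ell_{k-1}$. For $0\le k\le n$, we have $c_k>0$ exactly when $k\in J=\{k_0,\dots,k_m\}$.

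Given inputs $u_1,\dots,u_m$, put

$$v_k=z^{\,k_j-1-k}u_j\qquad\text{for }k_{j-1}\le k<k_j,$$

and $v_k=0$ for $k<0$ or $k\ge n$. Then $v_{k-1}=zv_k$ whenever $k\notin J$. Define the outputs by

$$y_{r,k}=\frac{v_{k-1}-zv_k}{\sqrt{c_k}}\quad(k\in J),\qquad y_{p,k}=\frac{\ell_kv_{k-1}-\ell_{k-1}zv_k}{\sqrt{c_k\ell_k\ell_{k-1}}}\quad(k\in J\setminus\{0\}).$$

Each product $zv_k$, for $0\le k<n$, is produced by one section with transfer function $(1-s)/(1+s)$. The system is therefore stable and has $n$ states. In discrete time, the sections are unit delays. When $\theta=1$, the scaling $v_{k-1}=\sqrt{ab_{k-1}}\,u_k$ gives the chain of Section 4.

*Step 2: the cyclic gain.* For $k\in J\setminus\{0\}$, expansion gives

$$\frac{|v_{k-1}|^2}{\ell_{k-1}}+|y_{r,k}|^2=|y_{p,k}|^2+\frac{|zv_k|^2}{\ell_k}.$$

For $k\notin J$, the same identity holds without the output terms. Also $|y_{r,0}|^2=|zv_0|^2/\ell_0$. Summing over $k$ yields

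$$|y_p|^2-|y_r|^2=(1-|z|^2)\,\|v\|_\ell^2,\qquad\|v\|_\ell^2\triangleq\sum_{k\ge0}\frac{|v_k|^2}{\ell_k}. \tag{19}$$

The matrix $F_p$ is square and upper bidiagonal, and its diagonal entries are positive constants. By (19) on $\mathbb T$, it is an outer factor of $F_r$. Hence Assumption 1 holds, $\gamma_c=1$ and $\gamma_w=\kappa_r$.

*Step 3: the condition number.* Identify a sequence $(h_k)$ with the power series $h(\zeta)=\sum_kh_k\zeta^k$. The beta integral gives

$$\|h\|_b^2\triangleq\sum_{k\ge0}\frac{|h_k|^2}{b_k}=(\kappa_0-1)\int|h(\zeta)|^2(1-|\zeta|^2)^{\kappa_0-2}\,dA(\zeta).$$

Since $b_{k+1}\le\kappa_0b_k$, we have $\|h\|_b^2\le\kappa_0\|\zeta h\|_b^2$.

Fix $z\in\mathbb D$. A change of variables shows that $h\mapsto(h\circ\varphi_z)(\varphi_z')^{\kappa_0/2}$ is unitary for this norm. It turns multiplication by $\zeta$ into multiplication by $\varphi_z$. Therefore

$$\|h\|_\ell^2\le\theta\|h\|_b^2\le\theta\kappa_0\|\varphi_zh\|_b^2\le\kappa\|\varphi_zh\|_\ell^2. \tag{20}$$

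Let $S$ be multiplication by $\zeta$ on the Hilbert space with norm $\|\cdot\|_\ell$. It is a contraction, and $I-SS^*$ is diagonal with entries $c_k/\ell_k$. By (20), the operator $\varphi_z(S)$ is bounded below by $\kappa^{-1/2}$. So there is $p$ with $\varphi_z(S)^*p=v$ and $\|p\|_\ell^2\le\kappa\|v\|_\ell^2$.

Put $h=(I-zS^*)^{-1}p$. Then $(S^*-\bar z)h=v$, and

$$(1-|z|^2)\sum_k\frac{c_k|h_k|^2}{\ell_k^2}=\|h-zS^*h\|_\ell^2-\|S^*h-\bar zh\|_\ell^2\le(\kappa-1)\|v\|_\ell^2 .$$

On the other hand,

$$\|v\|_\ell^2=\langle(S-z)v,h\rangle_\ell=\sum_{k\in J}\frac{\sqrt{c_k}\,y_{r,k}\bar h_k}{\ell_k}\le|y_r|\Bigl(\sum_k\frac{c_k|h_k|^2}{\ell_k^2}\Bigr)^{1/2}.$$

Together these give $(1-|z|^2)\|v\|_\ell^2\le(\kappa-1)|y_r|^2$. By (19), $|y_p|^2\le\kappa|y_r|^2$ throughout $\mathbb D$. Thus $\kappa_r=\gamma_w\le\kappa$.

*Step 4: the attack.* Choose $u_j=(b_n-b_{k_{j-1}})z^{-k_j}\in H^2_-$. Then $v_k=(b_n-\ell_k)z^{-k-1}$ for $0\le k\le n$, and

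$$y_{r,0}=-(b_n-1),\qquad y_{r,k}=\sqrt{c_k}\,z^{-k}\quad(k\in J\setminus\{0\}).$$

The projection $P_-$ removes the constant $y_{r,0}$, so $\|P_-y_r\|^2=b_n-1$. Each $y_{p,k}$ is a multiple of $z^{-k}$ with $k\ge1$. By (19) on $\mathbb T$,

$$\|P_-y_p\|^2=\|y_p\|^2=\|y_r\|^2=(b_n-1)^2+(b_n-1)=b_n(b_n-1).$$

Hence (3) gives $\gamma_o\ge b_n$. ∎

### Proof of Theorem 1

The lower bound is Theorem 2 with $\kappa_0=\kappa$.

Let $F$ be admissible and of degree at most $n$. By Lemmas 3 and 4, condition (9) holds with $N=n$ and $K=\Lambda(n)$. Lemma 6, (8) and $2000e<6000$ give

$$\|f\|^2\le6000\,\kappa^5b_n(\kappa)\,\|P_-Ff\|^2\qquad\text{for all }f\in H^2_- . \tag{21}$$

For a system in $\mathcal S(n,\kappa)$, apply (21) and Lemma 7 to its inner factor $\Theta$. Lemma 2 and (3) then give both upper bounds.

The orders of growth follow from $b_n(\kappa)\sim n^{\kappa-1}/\Gamma(\kappa)$ as $n\to\infty$, and from $b_n(\kappa)\ge\kappa^n/n!$. ∎

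### Proof of Theorem 3

If $n\le T$, the upper bound follows from Lemma 2 and (21).

Suppose that $T<n$. If the attack $f_0$ is a combination of $z^{-1},\dots,z^{-T}$, then so are $f=P_-F_of_0$ and $y=P_-\Theta f$. Put $r^2=T/(T+a)$ and $F(z)=\Theta(rz)$. This function is admissible. Lemma 3, applied to $\Theta$, shows that the densities of $F$ satisfy

$$\rho\le g\le\frac{ar^2}{(1-r^2|z|^2)^2}.$$

The right side has mass $T$. Its Green potential is

$$a\log\frac{1-r^2|z|^2}{1-r^2}\le a\log(1+T/a).$$

So (9) holds with $N=T$ and $K=a\log(1+T/a)$. Since $P_-\bigl(F\,f(r\,\cdot)\bigr)=y(r\,\cdot)$, Lemma 6 gives

$$\|f\|^2\le\|f(r\,\cdot)\|^2\le2000\,\kappa^4e^Kr^{-2T}\|y\|^2=2000\,\kappa^4e^{\Lambda(T)}\|y\|^2 .$$

The upper bound now follows from (8) and Lemma 2.

For the last claim, use the system and attack of Theorem 2 with $N$ states and $\kappa_0=\kappa$. That attack lasts $N\le T$ steps. ∎

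### Proof of Corollary 2

The Toeplitz corona theorem [19] states that a bounded analytic matrix function $F$ on $\mathbb D$ has an analytic left inverse of norm at most $C$ if and only if $\|f\|\le C\|P_-Ff\|$ for all $f\in H^2_-$. The upper bound is therefore (21).

For the lower bound, take the inner factor of the system in Theorem 2 with $\kappa_0=\kappa$. It is admissible and has degree at most $n$. If it has a left inverse of norm $C$, then Lemma 2 gives $b_n(\kappa)\le\gamma_o\le C^2$. ∎
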